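# Sharp Connectedness Bounds for Approximate Efficient Sets of Nonconvex Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the holes of approximate efficient sets by those of the sublevel sets of the objective. Let the ordering cone be solid and the objective cone-continuous with values in an $m$-dimensional space. Suppose that polyhedra of dimension at most $k$ in any sublevel set can be contracted after raising the level by $b$. We show that such polyhedra in the $\varepsilon$-weakly efficient set contract in the $\varepsilon'$-efficient set whenever $\varepsilon'>\varepsilon+\min\{k+1,m\}\,b$. For the Pareto order, this factor is optimal for all $k$ and $m$. For a solid cone and $\varepsilon>0$, (arcwise) connected sublevel sets alone give (arcwise) connected $\varepsilon$-efficient and $\varepsilon$-weakly efficient sets, without compactness or continuity. When nonempty, these sets are contractible for cone-continuous quasiconvex problems on convex sets. For cone-continuous, naturally quasiconnected problems on compact sets, we also prove connectedness when the cone has empty interior.

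**Keywords.** Approximate efficiency; Arcwise connectedness; Contractibility; Nonlinear scalarization; Vector optimization.

**2020 Mathematics Subject Classification.** 90C29, 90C26, 54D05.

## 1. Introduction

Connectedness of a solution set tells us whether one optimal decision can be changed gradually into another without losing optimality. Higher connectedness asks the same about continuous families of decisions. In practice solutions are known only up to a tolerance, and nonconvex objectives have barriers between their valleys. It is therefore natural to ask how much additional tolerance such a change requires.

We first review the known results. For exact solutions, Warburton [1] proved that the weakly efficient set of a continuous quasiconvex multicriteria problem on a compact convex set is connected, and that the efficient set need not be. Helbig [2] treated locally convex spaces with compact sublevel sets. Benoist [3] obtained contractibility under strict quasiconvexity. Chen and Han [4] obtained it for set optimization on compact star-shaped sets under strict quasi cone-convexlikeness. Recently, Hieu [5] removed boundedness for weakly efficient sets of convex polynomial problems. Approximate solutions were studied under convexity hypotheses in [6, 7].

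The closest work is that of Anh, Anh, Duoc, Khanh and Thu [8], who allow a nonconvex feasible set. They assume that this set is compact and connected, that the cone $C$ is solid, and that the objective is $C$-continuous. Their Theorem 4.1 states that the $\varepsilon$-weakly efficient set is connected for naturally quasiconnected $C$-convex objectives. Their Theorem 4.2 states that the $\varepsilon$-efficient set is connected under the arcwise form of these hypotheses.

Our aim is to replace these sufficient conditions by a sharp estimate that holds in every homotopy degree and allows barriers. The main results are Theorems 4.2 and 4.3. For a solid cone and a $C$-continuous objective with $m$ criteria, a barrier $b$ in degrees up to $k$ is overcome by any additional tolerance greater than $\min\{k+1,m\}\,b$, and for the Pareto order no smaller factor works. Three further theorems complete the picture.

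- In degree zero no continuity is needed (Theorem 4.1). The case $b=0$ gives both theorems of [8] from connectedness of the sublevel sets alone, and strengthens the second to arcwise connectedness. It also closes a gap in the proof given there (Remark 4.1).
- For $b=0$ and $C$-continuous objectives, Theorem 4.4 gives conditions under which the nonempty $\varepsilon$-solution sets themselves are contractible. They cover all quasiconvex problems on convex sets.
- Under the remaining hypotheses of [8], the cone need not be solid, and general tolerance sets are allowed (Theorem 4.5).

## 2. Preliminaries

Let $\mathbb X$ and $\mathbb Y\ne\{0\}$ be real normed spaces, $X\subset\mathbb X$ a nonempty set, and $f:X\to\mathbb Y$ a mapping. Let $C\subset\mathbb Y$ be a pointed closed convex cone. We write $y\le y'$ if $y'-y\in C$, and put
$$L(y):=\{x\in X: f(x)\le y\}.$$
Except in Theorem 4.5, we assume $\operatorname{int}C\neq\emptyset$ and fix $e\in\operatorname{int}C$. We denote by $\mathbb Y_e$ the space $\mathbb Y$ with the norm
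$$\|y\|_e:=\min\{t\ge0:-te\le y\le te\}.$$

An *arc* is a continuous mapping of $[0,1]$, and the empty set counts as (arcwise) connected. A *polyhedron* is the space of a nonempty finite simplicial complex. Throughout, $k\in\{0,1,\dots,\infty\}$. A nonempty space is *$k$-connected* if every continuous mapping into it from a polyhedron of dimension at most $k$ is null-homotopic.

**Definition 2.1.** (See [8, 9].) The mapping $f$ is called

(a) *$C$-continuous* if, for every $x_0\in X$ and every neighborhood $V$ of $f(x_0)$, we have $f(x)\in(V+C)\cap(V-C)$ for all $x\in X$ near $x_0$;

(b) *$C$-quasiconvex* if $X$ and all sets $L(y)$ are convex;

(c) *naturally quasiconnected $C$-convex* if any $x_0,x_1\in X$ lie in a connected set $K\subset X$ such that each $x\in K$ satisfies $f(x)\le(1-s)f(x_0)+sf(x_1)$ for some $s\in[0,1]$;

(d) *naturally quasiarcwise connected $C$-convex* if $K$ in (c) can be taken to be the image of an arc from $x_0$ to $x_1$.

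Taking order intervals for $V$ shows that a $C$-continuous mapping is continuous into $\mathbb Y_e$.

**Definition 2.2.** Let $b\ge0$. The mapping $f$ is called

(a) *quasiconnected with barrier $b$* if, for every $y$, any two points of $L(y)$ lie in a connected subset of $L(y+be)$;

(b) *$k$-quasiconnected with barrier $b$* if, for every $y$, each continuous mapping from a polyhedron of dimension at most $k$ into $L(y)$ is null-homotopic in $L(y+be)$.

For $k=0$, condition (b) is condition (a) with arcs in place of connected sets. Scalar functions with arcwise connected sublevel sets were studied by Avriel and Zang [10].

**Remark 2.1.** (a) The set $y-C$ is convex. Hence Definition 2.1(c) implies quasiconnectedness with barrier $0$, and Definition 2.1(d) implies $0$-quasiconnectedness with barrier $0$.

(b) Suppose that $\|f-f_0\|_e\le\beta$ on $X$ for some $C$-quasiconvex $f_0$. The convex set $\{f_0\le y+\beta e\}$ lies between $L(y)$ and $L(y+2\beta e)$, so $f$ is $\infty$-quasiconnected with barrier $2\beta$.

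(c) Every bounded $f$ on a $k$-connected set $X$ is $k$-quasiconnected with some barrier, for instance the diameter of $f(X)$ in $\mathbb Y_e$.

We close the section with two standard topological facts.

**Lemma 2.1.** *Let $W$ be a finite simplicial complex of dimension at most $k+1$, let $B$ be a nonempty subcomplex, and let $g$ be a continuous mapping of $B$ into a space $T$. If the restriction of $g$ to the $k$-skeleton $B^{(k)}$ is null-homotopic, then $g$ extends continuously to $W$.*

*Proof.* Remove from $W$ the open $(k+1)$-simplices of $B$, if there are any. The resulting subcomplex $W'$ satisfies $W'\cup B=W$ and $W'\cap B=B^{(k)}$. By the homotopy extension property [11, Proposition 0.16], the null-homotopic mapping $g|_{B^{(k)}}$ extends to $W'$. Glue this extension to $g$. □

**Lemma 2.2.** *Let $K$ be a compact metric space homeomorphic to a subset of $\mathbb R^{m-1}$, and let $\eta>0$. Then $K$ has a finite open cover by sets of diameter at most $\eta$ which is a union of $m$ families, each consisting of pairwise disjoint sets.*

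*Proof.* Embed $K$ in a triangulated $(m-1)$-simplex. For $0\le j\le m-1$, take the open stars, in the barycentric subdivision, of the barycenters of the $j$-simplices. Stars with the same $j$ are disjoint, and all the stars together cover the simplex. By uniform continuity, their traces on $K$ have diameter at most $\eta$ if the triangulation is fine enough. □

## 3. A Scalar Gap Function

The Gerstewitz function $\varphi(y):=\min\{t\in\mathbb R:y\le te\}$, see [12], is $1$-Lipschitz on $\mathbb Y_e$. We work with the optimal value of the associated scalar problem, so that minimizers need not exist.

**Definition 3.1.** For $y\in\mathbb Y$ and $x\in X$, put
$$\gamma(y):=-\inf_{z\in X}\varphi(f(z)-y)=\sup\{t\in\mathbb R:L(y-te)\ne\emptyset\},\qquad \mu(x):=\gamma(f(x)).$$

The next lemma collects familiar properties of functions of this type; compare [12, Section 2.3].

**Lemma 3.1.** *The following statements hold.*

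(a) *$\gamma$ is nondecreasing and $\gamma(y+te)=\gamma(y)+t$. Either $\gamma\equiv+\infty$, or $\gamma$ is finite and $1$-Lipschitz on $\mathbb Y_e$.*

(b) *If $\gamma(y)>0$, then $L(y)\ne\emptyset$. If $x\in L(y)$, then $0\le\mu(x)\le\gamma(y)$.*

(c) *Let $\gamma$ be finite and $c\in\mathbb R$. Then $p_c(y):=y+(c-\gamma(y))e$ is a continuous retraction of $\mathbb Y_e$ onto $\Sigma_c:=\{\gamma=c\}$. In particular, $\Sigma_c$ is connected. If $\dim\mathbb Y=m<\infty$, then $\Sigma_c$ is homeomorphic to $\mathbb R^{m-1}$.*

*Proof.* Monotonicity, the translation formula, the inequality $\gamma>-\infty$ and (b) follow from the definition. Since $y\le y'+\|y-y'\|_e\,e$, we have $\gamma(y)\le\gamma(y')+\|y-y'\|_e$. This proves (a), and the first part of (c) follows. In finite dimension, let $H$ be a linear complement of $\mathbb Re$. Then $p_c:H\to\Sigma_c$ is a homeomorphism, whose inverse is the linear projection along $e$. □

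The following lifting lemma is our main tool. It counts how many times the barrier must be crossed.

**Lemma 3.2.** *Let $\gamma$ be finite and let $f$ be $k$-quasiconnected with barrier $b$. Let $Z$ be a polyhedron of dimension at most $k+1$ and $P$ a subpolyhedron. Let $u:Z\to\mathbb Y_e$ and $g:P\to X$ be continuous, with $\gamma\circ u>0$ on $Z$ and $f\circ g\le u$ on $P$. Let $r$ be a positive integer such that either*

(i) *$r\ge\dim Z$; or*

(ii) *$r=\dim\mathbb Y$ and $\gamma\circ u$ is constant.*

*Then, for every $\eta>0$, $g$ has a continuous extension $G:Z\to X$ such that*
$$f(G(z))\le u(z)+r(b+2\eta)e\quad\text{for all }z\in Z.$$

*Proof.* We proceed in two steps.

**Step 1.** *A decomposition of $Z$ into $r$ layers.* We construct a triangulation of $Z$, with $P$ as a subcomplex, and finite families $\mathcal W_1,\dots,\mathcal W_r$ of nonempty subcomplexes. Let $Z_0$ be the union of $P$ and all vertices, and let $Z_j:=Z_{j-1}\cup\bigcup\mathcal W_j$. We require that

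- $Z_r=Z$;
- $\operatorname{diam}u(W)\le\eta$ for every $W\in\mathcal W_j$;
- distinct members of $\mathcal W_j$ meet only inside $Z_{j-1}$.

In case (i), take a sufficiently fine triangulation and let $\mathcal W_j$ consist of its closed $j$-simplices.

In case (ii), $u(Z)$ is a compact subset of some $\Sigma_c$. By Lemmas 3.1(c) and 2.2, it has a finite open cover $\mathcal U_1\cup\dots\cup\mathcal U_r$ by sets of diameter at most $\eta$, where each $\mathcal U_j$ is a disjoint family. Choose the triangulation so fine that $u$ maps each closed simplex into a member of the cover. Let $W_U$ be the union of the closed simplices mapped into $U$, and let $\mathcal W_j$ consist of the nonempty $W_U$ with $U\in\mathcal U_j$. The members of each $\mathcal W_j$ are pairwise disjoint, and the three requirements hold.

**Step 2.** *Extension over one layer at a time.* We define $G$ continuously on $Z_j$ so that
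$$f(G(z))\le u(z)+j(b+2\eta)e\quad\text{for all }z\in Z_j.\tag{3.1}$$
On $P$ put $G=g$. At each remaining vertex $z$, choose $G(z)\in L(u(z))$ by Lemma 3.1(b). This gives (3.1) for $j=0$.

Suppose that $G$ is defined on $Z_{j-1}$, and let $W\in\mathcal W_j$. Fix $w\in W$ and put
$$y:=u(w)+\big((j-1)(b+2\eta)+\eta\big)e.$$
The subcomplex $B:=W\cap Z_{j-1}$ contains the vertices of $W$, and $G(B)\subset L(y)$. Hence $G|_{B^{(k)}}$ is null-homotopic in $L(y+be)$. By Lemma 2.1, $G|_B$ extends to a continuous mapping $W\to L(y+be)$. For $z\in W$ we have $u(w)\le u(z)+\eta e$, and so
$$y+be\le u(z)+j(b+2\eta)e.$$
These finitely many extensions agree on their overlaps, which lie in $Z_{j-1}$. They define $G$ continuously on $Z_j$, and (3.1) holds. The case $j=r$ is the assertion. □

## 4. Connectedness of Approximate Efficient and Minimal Sets

We consider the problem
$$\text{(VOP)}\qquad \min f(x)\quad\text{subject to}\quad x\in X.$$

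**Definition 4.1.** (See [8].) For $\varepsilon\ge0$, the *$\varepsilon$-efficient* and *$\varepsilon$-weakly efficient* sets of (VOP) are
$$\mathrm{Eff}(\varepsilon):=\{x\in X: f(x)-f(z)-\varepsilon e\notin C\setminus\{0\}\ \text{ for all }z\in X\},$$
$$\mathrm{WEff}(\varepsilon):=\{x\in X: f(x)-f(z)-\varepsilon e\notin \operatorname{int}C\ \text{ for all }z\in X\}.$$
The corresponding minimal sets are $\mathrm{Min}(\varepsilon):=f(\mathrm{Eff}(\varepsilon))$ and $\mathrm{WMin}(\varepsilon):=f(\mathrm{WEff}(\varepsilon))$.

Below, $S$ stands for either $\mathrm{Eff}$ or $\mathrm{WEff}$, with the same choice throughout a statement.

**Lemma 4.1.** *Let $\varepsilon,t\ge0$.*

(a) *$\{\mu<\varepsilon\}\subset\mathrm{Eff}(\varepsilon)\subset\mathrm{WEff}(\varepsilon)=\{\mu\le\varepsilon\}$. For $\varepsilon>0$, the set $S(\varepsilon)$ is nonempty if and only if $\gamma$ is finite.*

(b) *If $x\in S(\varepsilon)$, then $L(f(x)+te)\subset S(\varepsilon+t)$.*

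(c) *Let $\varepsilon>0$, $\delta:=\varepsilon/2$ and $x\in S(\varepsilon)$. Put $y_x:=f(x)+\max\{\delta-\mu(x),0\}e$. Then*
$$f(x)\le y_x,\qquad p_\delta(f(x))\le y_x,\qquad L(y_x+te)\subset S(\varepsilon+t).$$

*Proof.* (a) A vector $w$ lies in $\operatorname{int}C$ exactly when $w-se\in C$ for some $s>0$. Thus $x\notin\mathrm{WEff}(\varepsilon)$ exactly when $\mu(x)>\varepsilon$. If $x\notin\mathrm{Eff}(\varepsilon)$, then $L(f(x)-\varepsilon e)\neq\emptyset$, so $\mu(x)\ge\varepsilon$. The middle inclusion holds because $0\notin\operatorname{int}C$. The last claim follows from Lemma 3.1.

(b) Let $C'$ be $C\setminus\{0\}$ or $\operatorname{int}C$, according to the choice of $S$. In both cases $C'+C\subset C'$. Suppose that $x'\in L(f(x)+te)$ and $f(x')-f(z)-(\varepsilon+t)e\in C'$. Adding $f(x)+te-f(x')\in C$ gives $f(x)-f(z)-\varepsilon e\in C'$, a contradiction.

(c) The two inequalities are immediate. If $\mu(x)\ge\delta$, the inclusion is (b). Otherwise $\gamma(y_x+te)=\delta+t<\varepsilon+t$, and (a) applies. □

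We begin with degree zero, where $f$ may be discontinuous.

**Theorem 4.1.** *Let $\varepsilon>0$ and $b\ge0$.*

(a) *If $f$ is quasiconnected with barrier $b$, then any two points of $S(\varepsilon)$ lie in a connected subset of $S(\varepsilon+b)$.*

(b) *If $f$ is $0$-quasiconnected with barrier $b$, then any two points of $S(\varepsilon)$ are joined by an arc in $S(\varepsilon+b)$.*

*In particular, if all sets $L(y)$ are (arcwise) connected, then so are $\mathrm{Eff}(\varepsilon)$ and $\mathrm{WEff}(\varepsilon)$.*

*Proof.* We may assume that $\gamma$ is finite. Put $\delta=\varepsilon/2$. By a *class* we mean a connected component of $S(\varepsilon+b)$ in case (a), and an arc component in case (b). By hypothesis, a nonempty set $L(y)$ lies in one class whenever $L(y+be)\subset S(\varepsilon+b)$.

**Step 1.** *All sets $L(y)$ with $y\in\Sigma_\delta$ lie in one class.* These sets are nonempty. For $y\in\Sigma_\delta$ we have $\gamma(y+(\delta/2+b)e)<\varepsilon+b$. By Lemma 4.1(a), $L(y+\delta e/2)$ therefore lies in one class. This set contains $L(y')$ whenever $\|y'-y\|_e\le\delta/2$. So the class of $L(y)$ is a locally constant function of $y\in\Sigma_\delta$. It is constant because $\Sigma_\delta$ is connected.

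**Step 2.** *This class contains $S(\varepsilon)$.* Let $x\in S(\varepsilon)$. By Lemma 4.1(c) with $t=b$, the set $L(y_x)$ lies in one class. It contains both $x$ and the nonempty set $L(p_\delta(f(x)))$. □

**Remark 4.1.** By Remark 2.1(a), Theorem 4.1 contains [8, Theorems 4.1 and 4.2] and removes their compactness and continuity assumptions.

The proof of the second of those theorems uses the inclusion $W(a,\varepsilon)\subset\operatorname{cl}E(a,\varepsilon)$ of [8, Lemma 4.2], which can fail. Take $X=[0,2]$, $C=\mathbb R_+$, $e=\varepsilon=1$ and $f(x)=\min\{x,1\}$. All hypotheses there hold, but in the notation of that paper $W(a,1)=[0,2]$ and $E(a,1)=[0,1)$. Our proof uses no density argument, and shows that the statement of the theorem is nevertheless true.

**Remark 4.2.** Let $C=\mathbb R^m_+$ and let $f$ be bounded below. Then all sets $L(y)$ are connected *if and only if*, for all $y$ and all $\varepsilon>0$, the problem with the added constraint $f(x)\le y$ has a connected $\varepsilon$-efficient set. Indeed, the sublevel sets of that problem are the sets $L(\min\{y,y'\})$, with the minimum taken coordinatewise, so Theorem 4.1 applies to it. Conversely, $L(y)$ is the increasing union of its $\varepsilon$-efficient sets.

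We now state the main estimate.

**Theorem 4.2.** *Assume that*

(i) *$f$ is $C$-continuous and $k$-quasiconnected with barrier $b\geq 0$;*

(ii) *$r:=\min\{k+1,\dim\mathbb Y\}$ is finite.*

*Let $\varepsilon\ge0$ and $\varepsilon'>\varepsilon+rb$. Then every continuous mapping from a polyhedron of dimension at most $k$ into $\mathrm{WEff}(\varepsilon)$ is null-homotopic in $\mathrm{Eff}(\varepsilon')$.*

*Proof.* Let $g:P\to\mathrm{WEff}(\varepsilon)$ be such a mapping. Since $\mu\circ g\le\varepsilon$, the function $\gamma$ is finite. Choose $\eta>0$ such that $c:=\varepsilon+\eta$ satisfies $c+r(b+2\eta)<\varepsilon'$.

Let $Z:=(P\times[0,1])/(P\times\{1\})$ be the cone over $P=P\times\{0\}$, and define
$$u(z,t):=p_c\big((1-t)f(g(z))\big).$$
This is a continuous mapping $Z\to\Sigma_c$. Since $\mu\circ g<c$, we have $f\circ g\le u$ on $P$. Lemma 3.2 applies, in case (i) if $r=k+1$ and in case (ii) otherwise. It gives an extension $G:Z\to X$ of $g$ with
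$$\mu\circ G\le c+r(b+2\eta)<\varepsilon'.$$
By Lemma 4.1(a), $G$ is a null-homotopy of $g$ in $\mathrm{Eff}(\varepsilon')$. □

**Example 4.1.** For $k\ge1$, continuity cannot be omitted. Let $X$ be the unit circle, parametrized bijectively by $\theta(s)=\exp(2\pi i s/(1+s))$, $s\ge0$. Let $C=\mathbb R^2_+$ and $f(\theta(s))=(s,-s)$. Each nonempty sublevel set is homeomorphic to a point or a compact interval, so $f$ is $\infty$-quasiconnected with barrier $0$. However, $\mathrm{Eff}(\varepsilon)=X$ for all $\varepsilon\ge0$.

The next theorem shows that the factor $r$ in Theorem 4.2 cannot be lowered, even for linear objectives on compact sets.

**Theorem 4.3.** *Let $\mathbb Y=\mathbb R^m$, $C=\mathbb R^m_+$, $e=(1,\dots,1)$, $b>0$ and $r=\min\{k+1,m\}$. There are a compact contractible subset $X$ of a Euclidean space and a linear objective $f$ such that*

(a) *$f$ is $\infty$-quasiconnected with barrier $b$;*

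(b) *some continuous mapping of the sphere $\mathbb S^{r-1}$ into $\mathrm{Eff}(0)$ is not null-homotopic in $\mathrm{WEff}(\varepsilon')$ for any $\varepsilon'\in[0,rb)$.*

*Proof.* After scaling $f$, it suffices to treat $b=1$. Put $n=r-1\le m-1$, $R=m^2$ and $Q=[-R,R]^n$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^{n+1}$, and fix a point $*$ of its boundary $\mathbb S^n$. Choose a continuous $q:Q\to\mathbb S^n$ that sends $\partial Q$ to $*$ and maps $Q\setminus\partial Q$ homeomorphically onto $\mathbb S^n\setminus\{*\}$. If $n=0$, then $Q$ is a point and $\partial Q=\emptyset$.

Consider the compact convex set
$$\Delta:=\Big\{t\in\mathbb R^m:\ \sum_i t_i=0,\ \ t_i\le mR\text{ for all }i\Big\}.$$
For $t\in\Delta$ and $h\ge0$, define
$$Q(t,h):=\{v\in Q:\ |v_i-t_i|\le mh\ \text{ for all integers } i \text{ with } h<i\le n\},$$
$$K(t,h):=\begin{cases}\{*\}\cup q(Q(t,h)),&h<r,\\ \mathbb B,&h\ge r.\end{cases}$$
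Thus one more coordinate becomes free at each of the heights $1,\dots,n$, and the sphere is filled at height $r$. Finally, put
$$X:=\{(t,h,z)\in\Delta\times[0,r]\times\mathbb B:\ z\in K(t,h)\},\qquad f(t,h,z):=t+he.$$

**Step 1.** *$X$ is compact, $\mu(t,h,z)=h$, and the points with $h=0$ lie in $\mathrm{Eff}(0)$.*

The set $\{(t,h,v)\in\Delta\times[0,r]\times Q:v\in Q(t,h)\}$ is defined by the closed conditions "$h\ge i$ or $|v_i-t_i|\le mh$". Hence it is compact. The set $X$ is the union of its image under $(t,h,v)\mapsto(t,h,q(v))$ with $\Delta\times[0,r]\times\{*\}$ and $\Delta\times\{r\}\times\mathbb B$. So $X$ is compact.

Since $(t,0,*)\in X$, we have $\mu(t,h,z)\ge h$. If $t'+h'e\le t+(h-s)e$ with $t'\in\Delta$ and $h'\ge0$, then summing coordinates gives $s\le h$. Thus $\mu(t,h,z)=h$. The same summation shows that $t'+h'e\le t$ forces equality, which proves the last claim.

**Step 2.** *If $t+he\le t'+h'e$, then $K(t,h)\subset K(t',h')$.*

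Summing coordinates gives $h\le h'$. Moreover, $t_i-t_i'\le h'-h$ and
$$t_i'-t_i=\sum_{l\ne i}(t_l-t_l')\le(m-1)(h'-h).$$
Hence $|t_i-t_i'|\le m(h'-h)$. This gives $Q(t,h)\subset Q(t',h')$, and the claim follows.

**Step 3.** *For $t\in\Delta$ and $a\ge0$, the inclusion $K(t,a)\subset K(t,a+1)$ is null-homotopic.*

If $a\ge n$, the larger set is $\mathbb B$. Let $a<n$ and put $j=\lfloor a\rfloor+1$, so that $j\le n$ and $a<j\le a+1$. The $j$-th coordinates of the points of $Q(t,a)$ lie in an interval of length $2ma<2R$. They therefore omit $-R$ or $R$. We treat the first case, the second being symmetric.

For $v\in Q(t,a)$ and $s\in[0,1]$, obtain $v^s$ from $v$ by replacing $v_j$ with $(1-s)v_j+sR$. Then $v^s\in Q(t,a+1)$, because that set places no restriction on the $j$-th coordinate. Also $v^1\in\partial Q$. If $v\in\partial Q$, then $v^s\in\partial Q$ for all $s$, since $v_j\neq-R$.

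Therefore $(q(v),s)\mapsto q(v^s)$ and $(*,s)\mapsto *$ give a well-defined homotopy from the inclusion to the constant $*$. It is continuous because
$$(Q(t,a)\sqcup\{*\})\times[0,1]\to K(t,a)\times[0,1]$$
is a continuous surjection of compact Hausdorff spaces, hence a quotient mapping.

**Step 4.** *If $L(y)\ne\emptyset$, then the inclusion $L(y)\subset L(y+e)$ is null-homotopic.*

Let $a\ge0$ be the largest number such that $t+ae\le y$ for some $t\in\Delta$. Put $t_i^*:=\min\{y_i-a,mR\}$. Any such $t$ satisfies $t\le t^*$, so $\kappa:=\frac1m\sum_it_i^*\ge0$. Now $t^*-\kappa e\in\Delta$ and $(t^*-\kappa e)+(a+\kappa)e\le y$. Maximality of $a$ gives $\kappa=0$, that is, $t^*\in\Delta$.

Each $(t,h,z)\in L(y)$ has $h\le a$, and so $t_i+h\le\min\{y_i,mR+a\}=t_i^*+a$. Thus
$$t+he\le t^*+ae\le y.$$
Put $(t_s,h_s):=(1-s)(t,h)+s(t^*,a+1)$ for $s\in[0,1]$. Then $t+he\le t_s+h_se\le y+e$. By Step 2,
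$$((t,h,z),s)\mapsto(t_s,\min\{h_s,r\},z)$$
is a homotopy in $L(y+e)$ starting at the inclusion. It ends in the slice
$$\{(t^*,\min\{a+1,r\})\}\times K(t^*,a+1)\subset L(y+e),$$
and its last coordinate lies in $K(t^*,a)$ by Step 2. Step 3 completes the null-homotopy.

This proves (a). Taking $y$ so large that $L(y)=X$ shows that $X$ is contractible.

**Step 5.** *Statement (b) holds.*

For $v\in Q$, put $\tau(v):=(v_1,\dots,v_n,-\sum_iv_i,0,\dots,0)\in\Delta$. Then $v\in Q(\tau(v),0)$. Let $P\cong\mathbb S^n$ consist of two copies of $Q$ glued along $\partial Q$. Define
$$g(v):=(\tau(v),0,q(v))\ \text{ on the first copy},\qquad g(v):=(\tau(v),0,*)\ \text{ on the second}.$$
By Step 1, $g$ is a continuous mapping into $\mathrm{Eff}(0)$.

If $\varepsilon'<r$, the projection $\pi(t,h,z):=z$ maps $\mathrm{WEff}(\varepsilon')=\{h\le\varepsilon'\}$ into $\mathbb S^n$. The mapping $\pi\circ g$ collapses one closed hemisphere to $*$ and maps its complement homeomorphically onto $\mathbb S^n\setminus\{*\}$. It has degree $\pm1$ if $n\ge1$, and it is a bijection of two-point sets if $n=0$. Hence $g$ is not null-homotopic in $\mathrm{WEff}(\varepsilon')$. □

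**Remark 4.3.** Extension over skeleta, as in Lemma 3.2(i), is a classical device of selection theory; see Michael [13]. The closest analogue of our constant that we know is in the approximate nerve theorem of Govc and Skraba [14]. There the error in persistent homology is proportional to one plus the smaller of the dimensions of the space and of the nerve, and the bound is tight. Theorems 4.2 and 4.3 concern homotopy and the sublevel sets of a vector objective, and the second dimension is that of the surface $\Sigma_c$. We know of no earlier estimate of this kind for efficient sets.

When $b=0$, the following conditions allow the contraction to take place with no increase of the tolerance. We use three standard facts on metrizable absolute neighborhood retracts (ANRs); see [15].

- A continuous mapping from a closed subset of a metric space into an ANR extends to a neighborhood of that subset.
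- An $\infty$-connected ANR is contractible.
- A locally contractible subset of a Euclidean space is an ANR.

**Theorem 4.4.** *Let $\varepsilon>0$, let $f$ be $C$-continuous, and suppose that $S(\varepsilon)\neq\emptyset$.*

(a) *Assume that there is a continuous $\Gamma:X\times X\times[0,1]\to X$ with $\Gamma(x,z,0)=x$, $\Gamma(x,z,1)=z$ and*
$$\Gamma(L(y)\times L(y)\times[0,1])\subset L(y)\quad\text{for all }y.$$
*Then $S(\varepsilon)$ is contractible. In particular, this holds if $f$ is $C$-quasiconvex.*

(b) *Assume that $X$ is compact, all nonempty sets $L(y)$ are $k$-connected, and $S(\varepsilon)$ is an ANR. Then $S(\varepsilon)$ is $k$-connected, and it is contractible if $k=\infty$.*

*Proof.* Let $\delta$ and $y_x$ be as in Lemma 4.1(c).

(a) We first construct a continuous $\sigma:\Sigma_\delta\to X$ with $\sigma(y)\in L(y)$. For $y\in\Sigma_\delta$, the set $L(y-\delta e/2)$ is nonempty, and it lies in $L(y')$ whenever $\|y'-y\|_e<\delta/2$. By paracompactness, there are a locally finite partition of unity $(\rho_i)$ on $\Sigma_\delta$ and points $x_i$ such that $x_i\in L(y)$ whenever $\rho_i(y)>0$.

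Put $\lambda_i:=\rho_i/\max_j\rho_j$ and order the indices linearly. Starting from a fixed point of $X$, apply the mappings $x\mapsto\Gamma(x,x_i,\lambda_i(y))$ in increasing order of $i$, and call the result $\sigma(y)$. Indices with $\lambda_i(y)=0$ act as the identity. So $\sigma$ is locally a fixed finite composition, and it is continuous. For each $y$ some $\lambda_i(y)$ equals $1$. That step produces $x_i\in L(y)$, and all later steps stay in $L(y)$. Thus $\sigma(y)\in L(y)$.

For $x\in S(\varepsilon)$, the homotopy $\Gamma(x,\sigma(p_\delta(f(x))),t)$ stays in $L(y_x)\subset S(\varepsilon)$. Follow it by the homotopy $\sigma(p_\delta((1-t)f(x)))$, which stays in $\{\mu\le\delta\}\subset S(\varepsilon)$ and ends at a constant. This contracts $S(\varepsilon)$. For $C$-quasiconvex $f$, take $\Gamma(x,z,t)=(1-t)x+tz$.

(b) Let $g:P\to S(\varepsilon)$ be continuous, where $P$ is a polyhedron with $\dim P\le k$. On the cone $Z$ over $P$, define
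$$u(z,t):=\begin{cases}(1-2t)\,y_{g(z)}+2t\,p_\delta(f(g(z))),&t\le1/2,\\ p_\delta\big((2-2t)f(g(z))\big),&t\ge1/2.\end{cases}$$
Then $u:Z\to\mathbb Y_e$ is continuous, $\gamma\circ u\ge\delta$, and $f\circ g\le u$ on $P$. By Lemma 4.1, $L(u(w))\subset S(\varepsilon)$ for all $w\in Z$. The sets
$$T_\alpha:=\Big\{x\in X:\min_{w\in Z}\varphi(f(x)-u(w))\le\alpha\Big\},\qquad\alpha\ge0,$$
are compact and decrease to $T_0$ as $\alpha\downarrow0$. Moreover, $g(P)\subset T_0\subset S(\varepsilon)$.

The inclusion of $T_0$ in $S(\varepsilon)$ extends to a continuous $\psi:U\to S(\varepsilon)$, where $U$ is open in $X$. By compactness, $T_\alpha\subset U$ for some $\alpha>0$. Lemma 3.2(i), with $b=0$ and small $\eta$, extends $g$ to a mapping $G:Z\to T_\alpha$. Then $\psi\circ G$ is a null-homotopy of $g$ in $S(\varepsilon)$. The last assertion follows from the second fact above. □

**Remark 4.4.** The ANR hypothesis is automatic when the spaces are finite-dimensional and $X$, $C$, $f$ are semialgebraic. Indeed, $S(\varepsilon)$ is then semialgebraic, and hence locally contractible [16]. Part (a) applies to [8, Example 4.2], where the arcs depend continuously on their endpoints. The set shown there to be connected is therefore contractible.

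Next we remove the assumption that $C$ is solid. For a set $D\subset C$ of tolerances, put
$$\mathrm{Eff}_D:=\{x\in X:f(x)-f(z)\notin D\ \text{ for all }z\in X\}.$$
This is optimality with respect to an improvement set when $0\notin D$ and $D+C\subset D$ [17]. Han [18] studied the connectedness of optimal points with respect to such sets. The next theorem allows $D=d+(C\setminus\{0\})$ for any $d\in C\setminus\{0\}$, and the choice $d=\varepsilon e$ gives $\mathrm{Eff}(\varepsilon)$.

**Theorem 4.5.** *Let $C$ be a pointed closed convex cone, possibly with empty interior. Assume that*

(i) *$X$ is compact and $f$ is $C$-continuous;*

(ii) *$D\subset C$, $D+C\subset D$ and $0\notin\operatorname{cl}D$.*

*If $f$ is naturally quasiconnected $C$-convex, then $\mathrm{Eff}_D$ is nonempty and connected. If $f$ is naturally quasiarcwise connected $C$-convex, then $\mathrm{Eff}_D$ is arcwise connected.*

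*Proof.* Let $C^*$ be the dual cone. For $\ell\in C^*$, the function $\ell\circ f$ is continuous. Since $C^*$ determines the order, $\{(x,y):f(x)\le y\}$ is closed in $X\times\mathbb Y$.

**Step 1.** *$f(X)+C$ is convex* (compare Tanaka [19] for the case of segments).

Let $x_0,x_1\in X$, take $K$ as in Definition 2.1(c), and put
$$T:=\{(x,s)\in K\times[0,1]:f(x)\le(1-s)f(x_0)+sf(x_1)\}.$$
This set is closed in $K\times[0,1]$. Its projection onto $K$ is therefore a closed mapping, and its fibers are nonempty intervals. Since $K$ is connected, so is $T$. As $T$ contains $(x_0,0)$ and $(x_1,1)$, it projects onto $[0,1]$. This proves the claim.

**Step 2.** *There are $\ell\in C^*$ and $\delta>0$ such that, for all $y$,*
$$x\in L(y)\ \text{ and }\ \ell(f(x))<\min_{L(y)}\ell\circ f+\delta\quad\Longrightarrow\quad x\in\mathrm{Eff}_D.\tag{4.1}$$

Let $N:=\{(x,z)\in X\times X:f(x)-f(z)\in\operatorname{cl}D\}$. Suppose that $(x_n,z_n)\in N$ converges to $(x,z)$, and let $V$ be a ball about $0$. For large $n$, $C$-continuity gives
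$$f(x)-f(z)\in f(x_n)-f(z_n)+C+V\subset\operatorname{cl}D+V.$$
Hence $N$ is closed, and so compact.

For $(x,z)\in N$ we have $f(x)-f(z)\in C\setminus\{0\}$. Every element of $C^*$ is nonnegative at this vector, and by pointedness some element is positive there. By compactness, a finite sum $\ell$ of elements of $C^*$ satisfies $\ell(f(x)-f(z))\ge\delta$ on $N$ for some $\delta>0$. If $N=\emptyset$, take $\ell=0$ and $\delta=1$.

If $x\in L(y)\setminus\mathrm{Eff}_D$, then $(x,z)\in N$ for some $z$. This $z$ lies in $L(y)$ and satisfies $\ell(f(z))\le\ell(f(x))-\delta$. This proves (4.1), which also gives $\mathrm{Eff}_D\ne\emptyset$.

**Step 3.** *Any $x,x'\in\mathrm{Eff}_D$ can be joined in $\mathrm{Eff}_D$.*

For $s\in[0,1]$, put $y_s:=(1-s)f(x)+sf(x')$ and $\nu(s):=\min_{L(y_s)}\ell\circ f$. By Step 1, $\nu$ is finite and convex. By compactness it is lower semicontinuous, and hence continuous on $[0,1]$. Choose $0=s_0<\dots<s_M=1$ so that the oscillation of $\nu$ on each $[s_i,s_{i+1}]$ is less than $\delta$. Let $z_i\in L(y_{s_i})$ attain $\nu(s_i)$.

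Join $z_i$ to $z_{i+1}$ by a set $K_i$ as in Definition 2.1(c) or (d). Each $w\in K_i$ satisfies, for some $\lambda\in[0,1]$,
$$f(w)\le(1-\lambda)f(z_i)+\lambda f(z_{i+1})\le y_s,\qquad s:=(1-\lambda)s_i+\lambda s_{i+1}.$$
Thus $\ell(f(w))\le\max\{\nu(s_i),\nu(s_{i+1})\}<\nu(s)+\delta$. By (4.1), $K_i\subset\mathrm{Eff}_D$.

Finally, $D+C\subset D$ implies that $L(f(x))$ and $L(f(x'))$ lie in $\mathrm{Eff}_D$. These sets are connected, respectively arcwise connected, by the argument of Remark 2.1(a). The first contains $x$ and $z_0$, and the second contains $z_M$ and $x'$. Together with the sets $K_i$, they join $x$ to $x'$. □

**Example 4.2.** Let $X=[0,2]$, $C=\mathbb R^2_+$ and $f(x)=(\min\{x,1\},\min\{2-x,1\})$. This mapping is continuous and $C$-quasiconvex, so Theorems 4.1 and 4.4 apply. It is not naturally quasiconnected $C$-convex, because $f(1)=(1,1)$ lies below no convex combination of $f(0)$ and $f(2)$.

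Here $\mathrm{Eff}(0)=\{0,2\}$, so the condition $\varepsilon>0$ is needed in those two theorems. For $D=(1/2,0)+(C\setminus\{0\})$ we get $\mathrm{Eff}_D=[0,1/2]\cup(1,2]$. Thus connected sublevel sets would not suffice in Theorem 4.5.

We conclude with the minimal sets. Continuous images of (arcwise) connected sets are (arcwise) connected, so Theorems 4.1 and 4.5 give the following extensions of [8, Corollaries 4.1 and 4.2].

**Corollary 4.1.** *Let $\varepsilon>0$. If $f$ is continuous and all sets $L(y)$ are (arcwise) connected, then $\mathrm{Min}(\varepsilon)$ and $\mathrm{WMin}(\varepsilon)$ are (arcwise) connected.*

**Corollary 4.2.** *Let $C$, $X$ and $D$ be as in Theorem 4.5, and let $f$ be continuous. Then $f(\mathrm{Eff}_D)$ is connected if $f$ is naturally quasiconnected $C$-convex, and arcwise connected if $f$ is naturally quasiarcwise connected $C$-convex.*
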